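# Adding points lowers the expansion constant of every finite set in $\mathbb R^d$ to nearly $2^d$, but not always to $2^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the expansion constant of a finite set in Euclidean space can be lowered by adding points. In 2022 Elkin and Kurlin estimated the time of neighbor search on paired cover trees through the minimized expansion constant $c_m$, an infimum over all finite supersets. In 2023 they proved the bound $2^d$ in $\mathbb R^d$ for a relaxed constant that ignores small balls. We show that this bound fails for the original constant in every dimension, but only by an exponentially small relative error. The supremum of $c_m$ over finite subsets of $\mathbb R^d$ lies between $2^d(1+(2d)^{-O(d)})$ and $2^d(1+O(0.93^d))$. The lower bound also holds for the expansion constant of every lattice, periodic crystal and Delone set.

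## 1 The worst-case expansion problem and overview of new results

The running time of a cover tree depends on how quickly the number of data points in a ball grows when its radius doubles. One outlier can make this growth as large as the size of the dataset. Many estimates need only *some* superset of the data to grow slowly, which motivates the following concept.

Throughout, $\mathbb R^d$ has the Euclidean metric and $\bar B(p,r)$ is a closed ball. A set is *locally finite* if it has finitely many points in every ball.

**Definition 1.1** (expansion constants $c$ and $c_m$, [4, Definition 3.4]). The *expansion constant* $c(A)$ of a locally finite set $A\subset\mathbb R^d$ is the least $c\in[2,\infty]$ such that
$$|A\cap\bar B(p,2r)|\le c\,|A\cap\bar B(p,r)|\quad\text{for all }p\in A,\ r\ge0.$$
The *minimized expansion constant* $c_m(R)$ of a finite set $R$ is the infimum of $c(A)$ over all finite sets $A$ with $R\subseteq A\subset\mathbb R^d$. ■

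Volume grows by the factor $2^d$ when a radius doubles, and Definition 1.1 allows us to add any number of points anywhere. One may therefore expect that $c_m(R)\le 2^d$. However, the added points create new small scales, where the inequality must also hold.

**Problem 1.2** (the worst minimized expansion constant). Estimate
$$M_d=\sup\{c_m(R)\mid R\subset\mathbb R^d\text{ is finite}\}.$$
In particular, decide whether $M_d=2^d$. ■

Section 2 compares the answer with past work. Sections 3 and 4 collect auxiliary tools. Section 5 constructs good supersets in Theorem 5.2. Section 6 proves Theorem 6.7, which limits all possible supersets of a large grid. Corollary 6.8 concludes that $M_d>2^d$ for every $d\ge1$, while $M_d/2^d\to1$ exponentially fast.

## 2 Review of past work and challenges in minimizing expansion constants

**Finite supersets.** Karger and Ruhl [8] introduced the expansion constant in 2002, and Beygelzimer, Kakade and Langford [2] used it for cover trees in 2006. In 2022 Elkin and Kurlin used $c_m(R)$ to bound the width of a compressed cover tree and the time of a paired tree search [4, Lemma 3.9, Theorem 6.8]. Their Example 3.6 gives $c_m(R)\le4$ for a geometric progression on the line. We know no earlier estimate of $M_d$.

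**A relaxed constant.** In 2023 the same authors changed the definition in two ways [5, Definition 1.4]. The superset may be any locally finite set, and radii below a cutoff $\xi$ are ignored. For every finite $R\subset\mathbb R^d$, [5, Theorem C.15] states that
$$\lim_{\xi\to0^+}\ \inf_{A\supseteq R}\ \sup_{p\in A,\ r>\xi}\frac{|A\cap\bar B(p,2r)|}{|A\cap\bar B(p,r)|}\le2^d.\tag{$*$}$$
Here $A$ is chosen after $\xi$, so all scales at which $A$ looks discrete can be placed below the cutoff.

**Doubling measures.** Soria and Tradacete [14, Proposition 5.1] showed that $2^d$ is the least doubling constant of a measure with full support in $\mathbb R^d$. For the fixed space $\mathbb Z$, the least constant is $3$ [3]. Benito F. de la Cigoña, Cabrera Linares, Conde Alonso and Tradacete [1] connected minimizers with superharmonic functions. They proved that Lebesgue measure is the only minimizer up to a factor for $d\le2$, while the minimizers form an infinite-dimensional cone for $d\ge3$. The regularity theory of asymptotically optimally doubling measures [12] assumes two-sided bounds on doubling ratios.

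These results do not decide Problem 1.2. Definition 1.1 gives a one-sided bound, and only for centers in the unknown set $A$. This set can become discrete at different scales in different places, and a limit of such sets can be Lebesgue measure itself.

**The main novelty** is the following estimate with an absolute constant $C$, valid for all $d\ge1$:
$$2^d\big(1+(2d)^{-Cd}\big)\ \le\ M_d\ \le\ 2^d\big(1+\min\{\tfrac12,\ C\cdot0.93^d\}\big).\tag{$**$}$$
The upper bound removes both relaxations from $(*)$ at an exponentially small relative cost. The lower bound shows that some cost is unavoidable. It also covers infinite supersets, so the cutoff $\xi$ is essential in $(*)$.

The lower bound borrows three general ideas. Gaussian averages were used for uniform measures by Preiss [11] and by Kirchheim and Preiss [9]. The link with superharmonicity appears in [1]. Passing flatness to smaller scales and touching a graph from below are standard in elliptic regularity, see for example Savin [13].

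## 3 Products, parallel hyperplanes and other tools for building supersets

For a measure $\mu$, let $c(\mu)$ be the supremum of $\mu(\bar B(p,2r))/\mu(\bar B(p,r))$ over $r>0$ and $p$ in the support of $\mu$. Let $\lambda$ be Lebesgue measure on $[0,1]$, so $c(\lambda)=2$. For a finite set $S\subset[0,1]$, let $\lambda_S$ be the uniform probability measure on $S$. The *discrepancy* of $S$ is the supremum of $|\lambda_S(I)-\lambda(I)|$ over intervals $I$.

**Lemma 3.1** (products). Let $\mu,\mu'$ be locally finite measures on two Euclidean spaces. Suppose that points $p,p'$ satisfy, for all $r\ge0$,
$$\mu(\bar B(p,2r))\le c\,\mu(\bar B(p,r)),\qquad\mu'(\bar B(p',2r))\le c'\mu'(\bar B(p',r)).$$
Then $\mu\times\mu'$ satisfies the same inequality at $(p,p')$ with the constant $cc'$. ■

**Lemma 3.2** (supersets on a line). Every finite set $P\subset[0,1]$ is contained in finite sets $S\subset[0,1]$ with $c(\lambda_S)\le3$ and arbitrarily small discrepancy. ■

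The next function is proportional to the area that a ball in $\mathbb R^{j+1}$ cuts from equally spaced parallel hyperplanes.

**Lemma 3.3** (parallel hyperplanes). For an integer $j\ge0$ and $m\in\{0,1,\dots,\infty\}$, set
$$F_{j,m}(r)=\sum_{k\in\mathbb Z,\ |k|\le\min\{m,r\}}(r^2-k^2)^{j/2},$$
where $0^0=1$. There is an absolute constant $C$ such that, for all $r>0$,
$$F_{j,m}(2r)\le2^{j+1}(1+C\cdot0.86^j)F_{j,m}(r).\quad■$$

Appendix A proves the lemmas of Sections 3 and 4.

## 4 Gaussian averages and other tools for nearly optimal sets

**Definition 4.1** (admissible measures and Gaussian averages). Fix $\varepsilon\in(0,1)$. Let $A\subset\mathbb R^d$ be non-empty and locally finite with $c(A)\le2^d(1+\varepsilon)$. A measure $\mu$ that gives the same *atom mass* $m>0$ to every point of such a set $A$, and vanishes elsewhere, is called *admissible*. For $t>0$, set
$$G_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/(2t)},\qquad u_t=G_t*\mu,\qquad V_t=u_t-1.\quad■$$

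Similarities and multiplication by positive numbers preserve admissibility. The mass of a ball grows at most polynomially in its radius, so all Gaussian integrals below converge absolutely.

The first tool is the classical Harnack inequality for the heat kernel.

**Lemma 4.2** (Harnack inequality). For any positive measure $\mu$, any points $x,z$ and any $0<t<T$,
$$(G_t*\mu)(z)\le(T/t)^{d/2}\exp\Big(\frac{|z-x|^2}{2(T-t)}\Big)(G_T*\mu)(x).\quad■$$

**Lemma 4.3** (monotone defects). Let $\mu$ be admissible and $y\in A$. The *defect*
$$D_t(y)=(1+\varepsilon)u_t(y)-u_{4t}(y)$$
is non-negative, and $t^{d/2+1}D_t(y)$ is non-decreasing in $t$. ■

The next identity transfers information from $A$ to all of $\mathbb R^d$ with a quadratic error.

**Lemma 4.4** (quadratic identity). Let $\mu$ be admissible. Let $s>\sigma>0$ and $t>0$ satisfy $(s-\sigma)(s+t-\sigma)\ge s^2$, which holds whenever $s,t\ge3\sigma$. Let $Y,Z$ be centered jointly Gaussian vectors whose coordinate pairs $(Y_i,Z_i)$ are independent with covariance matrix
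$$\begin{pmatrix}s-\sigma&s\\ s&s+t-\sigma\end{pmatrix}.$$
Then every $x\in\mathbb R^d$ satisfies
$$\big(G_s*(V_t\mu)\big)(x)=V_{s+t}(x)+\mathbb E\big[V_\sigma(x+Y)V_\sigma(x+Z)\big].\quad■$$

## 5 An upper bound for the minimized expansion constant based on anisotropic grids

We discretize a cube one coordinate at a time, making each coordinate much finer than the previous ones. Only the first step matters. At the scales of the later steps one dimension has disappeared, which saves a factor of $2$.

**Lemma 5.1** (the first coordinate). Let $d\ge2$ and $b_d=2^d(1+C\cdot0.93^{d-1})$, with $C$ from Lemma 3.3. For any finite $P\subset[0,1]$ and $\eta>0$, there is a finite set $S$ with $P\subseteq S\subset[0,1]$ and $c(\lambda_S\times\lambda^{d-1})\le b_d+\eta$.

*Proof.* Add $0,1$ to $P$. Divide every interval between successive points of $P$ into $\lceil\text{length}/h\rceil$ equal parts to get a set $S_h$. As $h\to0$, all gaps of $S_h$ are $h(1+o(1))$ and its discrepancy is $O(h)$, where the constants may depend on $P$.

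Suppose that the lemma fails. Along a sequence $h\to0$, the measures $\mu_h=\lambda_{S_h}\times\lambda^{d-1}$ then have doubling ratios above $b_d+\eta$ at some centers $p_h$ and radii $r_h$. After passing to a subsequence, $r_h/h\to r\in[0,\infty]$.

**Case** $r=0$. The doubled ball eventually meets only one hyperplane of the support. The ratio is at most $2^{d-1}$ by Lemma 3.1.

**Case** $r=\infty$. Take a ball of radius $\rho$ centered in the cube. By Fubini's theorem, its measures under $\mu_h$ and $\lambda^d$ differ by $O(h\min\{\rho,1\}^{d-1})$. Its measure under $\lambda^d$ is at least a positive constant times $\min\{\rho,1\}^d$. Hence the ratio is at most $c(\lambda^d)+o(1)\le2^d+o(1)$.

**Case** $0<r<\infty$. Move $p_h$ to the origin, magnify by $1/h$ and renormalize. After reflections and a further subsequence, the measures converge locally to a product. Its first factor is the counting measure on $\mathbb Z\cap[-a_1,\infty)$. Its other factors are Lebesgue measures on $[-a_i,\infty)$ for $i=2,\dots,d$. Here $a_i\in[0,\infty]$, and $a_1$ is an integer or $\infty$.

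Spheres have zero limit measure because $d\ge2$. So the ratios converge to $N(2r)/N(r)$, where $N(\rho)$ is the limit measure of $\bar B(0,\rho)$.

This ball is symmetric in every coordinate. Hence $N$ does not change if a factor on $[-a_i,\infty)$ is replaced by the average of the factors on $[-a_i,a_i]$ and on $\mathbb R$. For $J\subseteq\{2,\dots,d\}$, define $N_J$ by using $\mathbb R$ for $i\in J$ and $[-a_i,a_i]$ for the other $i\ge2$. Then $N=\mathbb E N_J$ for a uniformly random subset $J$.

In the coordinates $\{1\}\cup J$, the measure of a centered ball is proportional to $F_{|J|,a_1}+F_{|J|,\infty}$. Lemmas 3.3 and 3.1 give
$$N_J(2r)\le2^d(1+C\cdot0.86^{|J|})N_J(r).$$
Harris's inequality [7] says that an increasing and a decreasing function of a uniformly random subset have non-positive covariance. Since $N_J(r)$ increases with $J$, we get
$$\mathbb E\big[0.86^{|J|}N_J(r)\big]\le\mathbb E\big[0.86^{|J|}\big]N(r)=0.93^{d-1}N(r).$$
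Thus $N(2r)\le b_dN(r)$. All three cases contradict the choice of $p_h,r_h$. ∎

**Theorem 5.2** (nearly optimal finite supersets). There is an absolute constant $C$ such that every finite set $R\subset\mathbb R^d$ has
$$c_m(R)\le2^d\big(1+\min\{\tfrac12,\ C\cdot0.93^d\}\big).$$

*Proof.* After a similarity, $R\subset[0,1]^d$. Lemma 3.2 settles $d=1$, so let $d\ge2$. Set $b=\min\{3\cdot2^{d-1},b_d\}\ge2^d$ and fix $\eta>0$. Let $P_i$ consist of $0,1$ and the $i$-th coordinates of all points of $R$. We choose finite sets $S_i\supseteq P_i$ one by one so that
$$\mu_j=\lambda_{S_1}\times\dots\times\lambda_{S_j}\times\lambda^{d-j}\quad\text{has}\quad c(\mu_j)\le b+j\eta.$$
The set $S_1$ comes from Lemma 5.1 or from Lemmas 3.2 and 3.1, whichever gives the smaller bound.

Given $S_1,\dots,S_j$ with $1\le j<d$, let $3r_0$ be their smallest gap. Take $S_{j+1}$ from Lemma 3.2 and consider a ball of radius $r$ centered in the support of $\mu_{j+1}$.

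If $r\le r_0$, all support points in the doubled ball share their first $j$ coordinates. By Lemma 3.1 the doubling ratio is at most $3\cdot2^{d-j-1}<b$.

If $r>r_0$, the $\mu_j$-measure of the ball has a positive lower bound independent of the center, of $r$ and of $S_{j+1}$. By Fubini's theorem, the measures of any ball under $\mu_j$ and $\mu_{j+1}$ differ by at most the discrepancy of $S_{j+1}$. A small enough discrepancy therefore makes the ratio at most $c(\mu_j)+\eta$.

Finally, $A=S_1\times\dots\times S_d$ contains $R$ and has $c(A)\le b+d\eta$. Let $\eta\to0$. ∎

## 6 A lower bound for all supersets based on flat measures

We will show that an admissible measure that resembles Lebesgue measure at one scale must also resemble it somewhere at a smaller scale. This cannot continue forever for a discrete set.

Let $C_0$ be a large absolute constant. Let $n\ge4$ be the smallest power of $4$ with $n\ge C_0d\ln n$, so $n=O(d\ln(2d))$. Set
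$$\delta=e^{-n},\qquad\varepsilon=\delta^2,\qquad\tau=n^{-3},\qquad w(z)=e^{|z|^2/(4n)}.$$
Admissibility refers to this $\varepsilon$.

**Definition 6.1** (a flat measure). An admissible measure is *flat* if it satisfies the conditions below.

(6.1a) *Normalization:* $u_1(0)=1$.

(6.1b) *Near minimum:* $u_1(z)\ge1-\delta w(z)$ for all $z\in\mathbb R^d$.

(6.1c) *Small growth:* $u_K(0)\le1+\delta$ for some $K\in[n/2,n]$. ■

We write $f\ll\eta$ if $|f(z)|\le n^{Cd}\eta\,w(z)^C$ for all $z\in\mathbb R^d$ and an absolute constant $C$. We write "$f\ll\eta$ on $A$" if this holds for $z\in A$. Only finitely many constants $C$ will occur. None depends on $d$, $\mu$, $C_0$, or on a time parameter in its stated range. We choose $C_0$ last, so that $n/d$ is large and $n^{Cd}\le\delta^{-1/2}$ for all these constants.

If $Y$ is a centered Gaussian vector with covariance $tI$ and $t\le32$, then
$$\mathbb E\,w(z+Y)^C\le w(z)^{2C}(1-Ct/n)^{-d/2}\le2w(z)^{2C}.\tag{1}$$
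For two such vectors $Y,Z$, which may be dependent, the Cauchy–Schwarz inequality gives
$$f\ll\eta\quad\Longrightarrow\quad\mathbb E\,|f(\cdot+Y)f(\cdot+Z)|\ll\eta^2.\tag{2}$$

**Lemma 6.2** (first estimates). Any flat measure has the following properties.

(a) $u_t\ll1$ for $\tau\le t\le64$.

(b) $V_t\ll\delta$ for $2\le t\le32$.

(c) $V_t\ll\delta$ on $A$ for $\tau\le t\le32$.

(d) If $f\ll\eta$ on $A$ and $\tau\le s\le32$, then $G_s*(f\mu)\ll\eta$.

*Proof.* (a) Apply Lemma 4.2 with $T=K$ and $x=0$, and use (6.1c).

(b) The function $g=V_1+\delta w$ is non-negative by (6.1b). Also
$$(G_{K-1}*g)(0)=V_K(0)+\delta\Big(1-\frac{K-1}{2n}\Big)^{-d/2}\le(1+2^{d/2})\delta.$$
Lemma 4.2 for the measure $g\,dx$ gives $G_{t-1}*g\ll\delta$. By (1), we conclude that $V_t=G_{t-1}*g-\delta\,G_{t-1}*w\ll\delta$.

(c) By (b) we may assume $t<2$. Choose $j$ so that $s=4^jt\in[2,8)$, and note that $j\le n$. Part (b) gives $D_s=\varepsilon+(1+\varepsilon)V_s-V_{4s}\ll\delta$. On $A$, Lemma 4.3 gives $0\le D_{4^it}\le(8n^3)^{d/2+1}D_s$ for $0\le i<j$. Together with (a), this implies
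$$V_t=V_s+\sum_{i=0}^{j-1}\big(D_{4^it}-\varepsilon u_{4^it}\big)\ll\delta\quad\text{on }A.$$

(d) Since $n$ is large, $G_s(x-y)w(y)^C\le2^{d/2}w(x)^{2C}G_{2s}(x-y)$. Integrate over $y$ with respect to $\mu$ and apply (a). ∎

At small scales, Lemma 6.2(c) says nothing about the space between the points of $A$. The next lemma is the key step that controls this space.

**Lemma 6.3** (small scales away from the set). Any flat measure has $V_{2\tau}\ll\sqrt\delta$.

*Proof.* Set $\ell=1+\tau/2$. Apply Lemma 4.4 with $\sigma=\tau$, $s=2+\tau$ and $t=\tau(1+\ell)$. Here $(s-\sigma)(s+t-\sigma)=s^2$, so $Y$ has covariance $2I$ and $Z=\ell Y$. Lemma 6.2(b,c,d) gives, as a function of $x$,
$$\mathbb E\big[V_\tau(x+Y)V_\tau(x+\ell Y)\big]\ll\delta.\tag{3}$$
We need to replace the dilation factor $\ell$ by $1$. For a fixed $x$, set
$$a=\frac1{4(1+\ell^2)}\in\Big[\frac19,\frac18\Big],\qquad f(y)=e^{-a|y|^2}V_\tau(x+y),\qquad\Psi(\theta)=\int f(y)\,e^{d\theta/2}f(e^\theta y)\,dy.$$
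Let $\theta_0=\ln\ell\le\tau/2$. The value $\Psi(\theta_0)$ is $(4\pi\ell)^{d/2}$ times the expectation in (3), so $\Psi(\theta_0)\ll\delta$.

The maps $f\mapsto e^{d\theta/2}f(e^\theta\cdot)$ form a unitary group on $L^2(\mathbb R^d)$. Hence the real continuous function $\Psi$ is positive definite. By Bochner's theorem [6, XIX.2], there is a finite positive measure $\rho$ on $\mathbb R$ with
$$\Psi(\theta)=\int\cos(\theta\omega)\,d\rho(\omega).$$

Next we extend $\Psi$ to complex $\theta$ with $|\theta|\le\alpha=\sqrt\tau/10$. Write $e^\theta=p+iq$, so $|q|\le2\alpha\le p\le2$. The entire extension of the Gaussian satisfies $|G_\tau(\xi+i\zeta)|=G_\tau(\xi)e^{|\zeta|^2/(2\tau)}$. Thus $f$ extends to an entire function with
$$|f(e^\theta y)|\le e^{|y|^2/50}\big(1+u_\tau(x+py)\big).$$
By Lemma 6.2(a), the integral defining $\Psi$ converges uniformly on the disk $|\theta|\le\alpha$ and is holomorphic there. Estimate (2) gives
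$$\sup_{|\theta|\le\alpha}|\Psi(\theta)|\le\sup_{0\le p\le2}e^{d/2}\int e^{-|y|^2/12}\big(1+u_\tau(x+y)\big)\big(1+u_\tau(x+py)\big)\,dy\ll1.$$

The even moments of $\rho$ are, up to sign, the even derivatives of $\Psi$ at zero [6, XV.4]. Cauchy's estimate therefore yields
$$\int\omega^{2n}d\rho\le(2n/\alpha)^{2n}\sup_{|\theta|\le\alpha}|\Psi|.$$
Every real $\xi$ satisfies $1\le2\cos\xi+3\xi^{2n}$, as one sees by separating $|\xi|\le1$ from $|\xi|>1$. Put $\xi=\theta_0\omega$ and integrate:
$$\|f\|_2^2=\Psi(0)\le2\Psi(\theta_0)+3(2n\theta_0/\alpha)^{2n}\sup_{|\theta|\le\alpha}|\Psi|.$$
Since $2n\theta_0/\alpha\le10/\sqrt n\le1/e$, we get $\|f\|_2^2\ll\delta$. Jensen's inequality finishes the proof:
$$V_{2\tau}(x)^2\le\int G_\tau(y)V_\tau(x+y)^2\,dy\le\tau^{-d/2}\|f\|_2^2\ll\delta.\qquad∎$$

**Lemma 6.4** (approximate superharmonicity). There is an absolute constant $C_1\ge1$ such that any flat measure satisfies
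$$u_1\le u_{1/n}+\delta^{3/2}w^{C_1}\quad\text{on }\mathbb R^d.$$

*Proof.* First apply Lemma 4.4 with $s=t=6\tau$ and $\sigma=2\tau$. The left-hand side is $\ll\delta$ by Lemma 6.2(c,d). The expectation is $\ll\delta$ by Lemma 6.3 and (2). Hence $V_{12\tau}\ll\delta$.

Now take
$$\sigma=12\tau,\qquad s=\frac3{4n-1},\qquad t=\frac{n-1}{n(4n-1)}.$$
Then $s+t=1/n$, $s+4nt=1$ and $s,t\ge3\sigma$. Apply Lemma 4.4 to the pairs $(s,4nt)$ and $(s,t)$ and subtract. Both expectations are $\ll\delta^2$ by (2), so
$$u_1-u_{1/n}-G_s*\big((u_{4nt}-u_t)\mu\big)\ll\delta^2.$$
Write $4n=4^j$. On $A$, Lemma 4.3 gives
$$u_{4nt}-u_t\le\big((1+\varepsilon)^j-1\big)u_t\le2j\delta^2u_t.$$
By Lemma 6.2(a,d), the positive part of $u_1-u_{1/n}$ is therefore $\ll\delta^2$. It remains to use $n^{Cd}\le\delta^{-1/2}$. ∎

The error $\delta^{3/2}$ is much smaller than the tolerance $\delta$ in Definition 6.1. This gain allows us to pass to a smaller scale without losing accuracy.

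**Lemma 6.5** (infinite descent). No flat measure exists.

*Proof.* First we bound the atom mass $m$ of any flat measure. Since $u_K(0)\le2u_1(0)$, some $y\in A$ has $G_K(y)\le2G_1(y)$. Then $|y|^2\le4\ln(2n^{d/2})$. From $mG_1(y)\le u_1(0)=1$ we get $m\le4n^d(2\pi)^{d/2}$.

It now suffices to turn any flat measure $\mu$ into a flat measure with at least twice its atom mass.

Set $W=w^{C_1}$. Condition (6.1b) and Lemma 6.4 give $u_{1/n}\ge1-2\delta W$. Hence the function
$$\Phi=u_{1/n}+3\delta W\ge1+\delta W$$
attains its minimum at some point $x$. By (6.1a) and (1),
$$\Phi(x)\le(G_{1-1/n}*\Phi)(0)\le1+6\delta.$$
It follows that $W(x)\le6$, $|x|\le3\sqrt n$, and $a=u_{1/n}(x)\in[\frac12,2]$.

Let $\mu'$ be the image of $\mu$ under $y\mapsto\sqrt n(y-x)$, multiplied by $n^{d/2}/a$. This measure is admissible and has atom mass at least $2m$. Its Gaussian averages are
$$u'_t(\zeta)=u_{t/n}(x+\zeta/\sqrt n)/a.$$
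Condition (6.1a) holds by the choice of $a$. Condition (6.1c) holds with $K=n$, because Lemma 6.4 gives
$$u_n'(0)=u_1(x)/a\le1+12\delta^{3/2}\le1+\delta.$$

To check (6.1b), set $z=x+\zeta/\sqrt n$ and $q=1+|\zeta|^2/(4n)$. Since $q\ge|\zeta|/\sqrt n$, we have
$$\frac{|z|^2-|x|^2}{4n}\le\frac{6|\zeta|+|\zeta|^2/n}{4n}\le\frac{2q}{\sqrt n}.$$
With $\gamma=2C_1/\sqrt n\le1$, convexity of the exponential gives
$$W(z)-W(x)\le6(e^{\gamma q}-1)\le6\gamma e^q=6e\gamma\,w(\zeta).$$
The inequality $\Phi(z)\ge\Phi(x)$ now yields
$$u_1'(\zeta)\ge1-\frac{3\delta}a\big(W(z)-W(x)\big)\ge1-36e\gamma\,\delta w(\zeta)\ge1-\delta w(\zeta),$$
because $n$ is large. So $\mu'$ is flat. ∎

**Lemma 6.6** (dense sets give flat measures). Let $A$ be locally finite with $c(A)\le2^d(1+\varepsilon)$. Suppose that every point of $\bar B(0,\delta^{-3})$ is within distance $h=\delta^2$ of $A$. Then a multiple of a translate of the counting measure on $A$ is flat.

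*Proof.* Let $\mu$ be this counting measure and set $t=1/(1+h)$. For $|x|\le\delta^{-3}$, choose $y\in A$ with $|x-y|\le h$. For $j\ge1$, Lemmas 4.2 and 4.3 give
$$u_{4^jt^2}(x)\le e^{(d/2+1)h}u_{4^jt}(y),\qquad u_{4^jt}(y)\le(1+\varepsilon)^ju_t(y),\qquad u_t(y)\le e^{(d/2+1)h}u_1(x).$$
Therefore
$$u_{4^jt^2}(x)\le e^{(d+2+j)\delta^2}u_1(x).\tag{4}$$

Start at $x_0=0$. Whenever possible, move from $x_i$ to a point $x_{i+1}\in\bar B(x_i,2n)$ with $u_1(x_{i+1})<(1-\delta)u_1(x_i)$. Suppose that $k=\lceil\delta^{-2}\rceil$ moves are made. Then $|x_k|\le2nk\le\delta^{-3}$ and $u_1(x_k)\le e^{-1/\delta}u_1(0)$.

The time $T=4^{5n}t^2$ exceeds $\delta^{-6}+1$. Lemma 4.2 and (4) give
$$u_1(0)\le T^{d/2}e^{1/2}u_T(x_k)\le2^{5nd}e\,u_1(x_k).$$
These two estimates are incompatible, because $1/\delta=e^n>5nd+1$.

So the walk stops at a point $x\in\bar B(0,\delta^{-3})$ such that $u_1\ge(1-\delta)u_1(x)$ on $\bar B(x,2n)$. Translate $x$ to the origin and divide $\mu$ by $u_1(x)$ to get (6.1a). Condition (6.1b) holds for $|z|\le2n$ by the stopping rule. It holds for $|z|>2n$ because there $\delta w(z)>1$. Inequality (4) with $4^j=n$ gives (6.1c) for $K=nt^2$. ∎

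**Theorem 6.7** (a gap above $2^d$). There is an absolute constant $C$ with the following property for every $d\ge1$. Let $A\subset\mathbb R^d$ be locally finite. Suppose that, for some $r>0$, every point of some ball of radius $(2d)^{Cd}r$ is within distance $r$ of $A$. Then
$$c(A)>2^d\big(1+(2d)^{-Cd}\big).$$

*Proof.* Since $n=O(d\ln(2d))$, we can choose $C$ so that $(2d)^{Cd}\ge\delta^{-5}$. If the conclusion fails, then $c(A)\le2^d(1+\varepsilon)$. Apply a similarity that moves the center of the ball to the origin and makes $r=\delta^2$. Lemma 6.6 produces a flat measure, which contradicts Lemma 6.5. ∎

**Corollary 6.8** (the answer to Problem 1.2). The bounds $(**)$ hold for all $d\ge1$. Every sufficiently large grid $R=\{0,1,\dots,L\}^d$ has $c_m(R)\ge2^d(1+(2d)^{-Cd})$.

*Proof.* Every point of the ball inscribed in $[0,L]^d$ is within distance $\sqrt d/2$ of $R$. If $L\ge\sqrt d\,(2d)^{Cd}$, Theorem 6.7 applies to every finite superset of $R$, which gives the lower bound. The upper bound is Theorem 5.2. ∎

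## 7 Conclusions, discussion and further consequences of the new results

Problem 1.2 asked whether added points can always make a finite set expand as slowly as Euclidean volume. Corollary 6.8 gives a negative answer in every dimension. Hence the minimized expansion constants of [4] and [5] are different, already on cubical grids.

Theorem 5.2 shows that their worst cases are very close. For Euclidean data, the parameter $c_m(R)$ in the paired tree estimates of [4] is at most $1.5\cdot2^d$, and at most $(1+o(1))2^d$ as $d\to\infty$. These bounds do not depend on the size or aspect ratio of $R$.

Theorem 6.7 applies to every locally finite set with a finite covering radius. Thus the expansion constants of all lattices, periodic crystals and Delone sets in $\mathbb R^d$ are separated from $2^d$ by a gap that depends only on $d$.

We have not found the exact value of $M_d$. On the line we know only that $2<M_1\le3$. For large $d$, the quantity $-\ln(M_d/2^d-1)$ lies between constant multiples of $d$ and $d\ln d$. Removing the logarithm by the present method would need a version of Lemma 6.3 with $\tau$ independent of $d$.

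## References

1. F. Benito F. de la Cigoña, F. Cabrera Linares, J. M. Conde Alonso, P. Tradacete. Minimizing measures for the doubling condition. arXiv:2509.10943.
2. A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML, 2006.
3. E. Durand-Cartagena, J. Soria, P. Tradacete. The least doubling constant of a path graph. arXiv:2111.09196.
4. Y. Elkin, V. Kurlin. Paired compressed cover trees guarantee a near linear parametrized complexity for all $k$-nearest neighbors search in an arbitrary metric space. arXiv preprint, January 2022.
5. Y. Elkin, V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. ICML, 2023. arXiv:2111.15478.
6. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.
7. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
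8. D. Karger, M. Ruhl. Finding nearest neighbors in growth-restricted metrics. STOC, 2002.
9. B. Kirchheim, D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.
10. *NIST Digital Library of Mathematical Functions*, Chapter 10.
11. D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125, 1987.
12. D. Preiss, X. Tolsa, T. Toro. On the smoothness of Hölder doubling measures. arXiv:0704.3785.
13. O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 2007.
14. J. Soria, P. Tradacete. The least doubling constant of a metric measure space. arXiv:1806.06758.

## A Proofs of the auxiliary lemmas in Sections 3 and 4

*Proof of Lemma 3.1.* Put $p,p'$ at the origins and consider the three sets
$$\{|x|^2+|x'|^2\le4r^2\},\qquad\{4|x|^2+|x'|^2\le4r^2\},\qquad\{4|x|^2+4|x'|^2\le4r^2\}.$$
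Passing from the first set to the second halves the radius of every section with a fixed $x'$. Passing from the second to the third halves the radius of every section with a fixed $x$. By Fubini's theorem, the measure drops by factors of at most $c$ and $c'$. ∎

*Proof of Lemma 3.2.* Add $0,1$ to $P$. Divide every interval between successive points of $P$ into $\lceil\text{length}/(5h)\rceil$ equal cells. Then divide every cell in the ratio $2:3$. The resulting set $S$ has discrepancy $O(h)$ as $h\to0$.

Measure lengths in units of $h$. For small $h$, the gaps alternate between *short* gaps in $[1.98,2]$ and *long* gaps in $[2.97,3]$. Fix $p\in S$, a radius $r$, and one side of $p$. The $k$-th point on this side, if it exists, is at a distance $x_k$ from $p$ with
$$0.99(5k-1)/2\le x_k\le(5k+1)/2.$$
Hence $x_{3k-1}>2x_k$ for $k\ge2$. The same holds for $k=1$ if the first gap is short.

Suppose that this side has $j$ points in $\bar B(p,r)$. Taking $k=j+1$ shows that it has at most $3j+1$ points in $\bar B(p,2r)$, with one exception: the first gap is long, $j=0$ and $2r\ge x_2$. If neither side is exceptional, adding the two bounds and the point $p$ gives a ratio of at most $3$.

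In the exceptional case $2<r<3$, so each side has at most two points in $\bar B(p,2r)$. If the opposite side is empty, the ratio is at most $3$. Otherwise that side starts with a short gap, and the ratio is at most $5/2$. ∎

*Proof of Lemma 3.3.* The counting measure on $\mathbb Z\cap[-m,m]$ has doubling ratios at most $3$ at the origin. By Lemma 3.1, $F_{j,m}(2r)\le3\cdot2^jF_{j,m}(r)$. So it suffices to treat large $j$.

For $|k|<2r$, the quotient $(4r^2-k^2)/\max\{r^2-k^2,0\}\in(0,\infty]$ is non-decreasing in $|k|$. Hence $F_{j,m}(2r)/F_{j,m}(r)$ is non-decreasing in $m$, and we may take $m=\infty$. For $r\le1/2$ the ratio equals $2^j$, so let $r>1/2$.

Set $\nu=(j+1)/2$. The Fourier transform of $\max\{1-x^2,0\}^{j/2}$, divided by its value at zero, is the even function
$$\psi(\xi)=\Gamma(\nu+1)(\pi\xi)^{-\nu}J_\nu(2\pi\xi)\quad\text{for }\xi>0,\qquad\psi(0)=1,$$
see [10, 10.9.4]. The Bessel function $J_\nu$ is positive on $(0,\nu]$ and satisfies $|J_\nu|\le1$ on $(0,\infty)$, see [10, 10.21.3, 10.14.1]. Let $\Sigma=\sum_{k\in\mathbb Z}\max\{-\psi(kr),0\}$. If $\Sigma<1$, Poisson summation gives
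$$\frac{F_{j,\infty}(2r)}{F_{j,\infty}(r)}=2^{j+1}\left(1-\frac{\sum_{k\text{ odd}}\psi(kr)}{\sum_{k\in\mathbb Z}\psi(kr)}\right)\le2^{j+1}\Big(1+\frac\Sigma{1-\Sigma}\Big).$$

Set $\xi_0=\nu/(2\pi)$ and $\beta=\Gamma(\nu+1)(2/\nu)^\nu$. Then $\psi\ge0$ on $[0,\xi_0]$, and $|\psi(\xi)|\le\beta(\xi_0/\xi)^\nu$ for $\xi\ge\xi_0$. For $\nu\ge2$, comparison with an integral gives
$$\Sigma\le2\beta\Big(1+\frac{\xi_0}{r(\nu-1)}\Big)\le4\beta.$$
By Stirling's formula, $\beta=O(\sqrt\nu\,(2/e)^\nu)$. This is $O(0.86^j)$ because $\sqrt{2/e}<0.86$. ∎

*Proof of Lemma 4.2.* The Cauchy–Schwarz inequality gives
$$\frac{|x-y|^2}T\le\frac{|z-y|^2}t+\frac{|z-x|^2}{T-t}.$$
This is the required inequality for a unit mass at $y$. Integrate over $y$. ∎

*Proof of Lemma 4.3.* Set $N(r)=\mu(\bar B(y,r))$. Fubini's theorem gives
$$(2\pi)^{d/2}t^{d/2+1}u_t(y)=\int_0^\infty N(r)\,r\,e^{-r^2/(2t)}\,dr.$$
Replacing $r$ by $2r$ in the corresponding formula for $u_{4t}$, we get
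$$(2\pi)^{d/2}t^{d/2+1}D_t(y)=\int_0^\infty\big[(1+\varepsilon)N(r)-2^{-d}N(2r)\big]\,r\,e^{-r^2/(2t)}\,dr.$$
The bracket is non-negative by admissibility, and the exponential increases with $t$. ∎

*Proof of Lemma 4.4.* The determinant of the covariance matrix is $st-\sigma(2s+t)+\sigma^2$, which is positive if $s,t\ge3\sigma$.

Let $v$ be $\mu$ minus Lebesgue measure on $\mathbb R^d$, so $V_t=G_t*v$. Then
$$\big(G_s*(V_t\mu)\big)(x)=V_{s+t}(x)+\iint G_s(y-x)G_t(z-y)\,dv(y)\,dv(z).$$
The kernel is a Gaussian density in $(y,z)$ with mean $(x,x)$. Each of its coordinate pairs has variances $s$ and $s+t$, and covariance $s$. The same law is obtained by adding independent Gaussian vectors of covariance $\sigma I$ to $x+Y$ and $x+Z$. Hence the kernel equals
$$\mathbb E\big[G_\sigma(y-x-Y)\,G_\sigma(z-x-Z)\big].$$
Integrating in $y$ and $z$ proves the identity. ∎
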